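# Fused Ranking Median Regression: Learning to Order under a Total Variation Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies regularized empirical risk minimization for rules that predict a ranking of $n$ items. The inputs are the nodes of an arbitrary weighted graph. The loss is the Kendall $\tau$ distance, and the penalty is the total variation of the rule along the edges, measured in the same distance. The problem contains both Kemeny aggregation and three-terminal cut, and each node has $n!$ possible labels. We first show that one linear program approximates it within a factor $2$. Such a factor is too large for statistical purposes when it multiplies the risk, and our main result moves it onto the penalty. For every $\varepsilon>0$, a polynomial-time algorithm competes with every rule, losing a factor $1+\varepsilon$ on its empirical risk and a factor $\varepsilon^{-O(1)}$ on its penalty. Neither factor depends on the graph or on $n$, and no transitivity is assumed. Under the Unique Games Conjecture, we prove that a factor $\varepsilon^{-\Omega(1)}$ on the penalty is necessary. We also derive an oracle inequality for the true risk whose constants are free of $n$.

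**Keywords:** Consensus ranking, Kemeny median, total variation, metric labeling, approximation scheme, hardness of approximation, oracle inequality

## 1. Introduction

Suppose that a ranking of $n$ items must be predicted for each of many requests, that few observations are available for any one request, and that similar requests should receive similar rankings. This is an instance of *ranking median regression*, formulated by Clémençon, Korba and Sibony (2018). They proved generalization bounds for empirical risk minimizers and stressed that these are hard to compute, because ranking rules have no linear structure. They also suggested tying similar requests together by a penalty, but gave no algorithm for it. Their own methods compute a separate consensus in each cell or neighborhood. A penalty couples these consensus problems, each of which is already NP-hard.

We study the total variation penalty $\Omega$, the analogue for permutations of the fused lasso. Writing $\widehat{\mathcal R}$ for the empirical risk, we construct in polynomial time a rule $\widehat s$ such that
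$$
\mathbb E\big[\widehat{\mathcal R}(\widehat s)+\Omega(\widehat s)\big]\le \min_s\big\{(1+\varepsilon)\widehat{\mathcal R}(s)+C_\varepsilon\,\Omega(s)\big\}
$$
for every graph and every number of items, with $C_\varepsilon$ polynomial in $1/\varepsilon$. The asymmetry between the two factors suits learning. The optimal risk is usually positive, so a constant factor on it gives no guarantee of consistency, whereas the penalty contributes only a remainder term. We also show that polynomial growth of $C_\varepsilon$ is unavoidable under the Unique Games Conjecture, and that a much simpler algorithm makes both factors equal to $2$.

Section 2 states the problem and reviews earlier work. Section 3 contains the main results, and section 4 describes the algorithm behind the bound above. Proofs are given in the Appendix.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbb I\{\cdot\}$ for an indicator and $\delta_t$ for a Dirac mass. The notation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. For a finitely supported signed measure $M$ on $\mathbb Z$, let $|M|=\sum_t|M(t)|$. If its total mass is zero, let $\|M\|=\sum_t|M((-\infty,t])|$. For probability distributions $Q,Q'$ with quantile functions $Q^{-1},Q'^{-1}$, we have $\|Q-Q'\|=\int_0^1|Q^{-1}-Q'^{-1}|$.

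### 2.1 Consensus Ranking

A ranking $\sigma\in\mathfrak S_n$ gives item $i$ the position $\sigma(i)$, and $d_\tau(\sigma,\sigma')$ counts the pairs that two rankings order differently. For a distribution $P$ on $\mathfrak S_n$, put $L_P(\sigma)=\mathbb E_{\Sigma\sim P}\,d_\tau(\Sigma,\sigma)$ and $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$. The minimizers of $L_P$ are the *Kemeny medians* of $P$. The inequality of Diaconis and Graham (1977) and the triangle inequality give
$$
\sum_i|\sigma(i)-\sigma'(i)|\le 2d_\tau(\sigma,\sigma')\le 2L_P(\sigma)+2L_P(\sigma'). \tag{1}
$$

### 2.2 Penalized Empirical Risk Minimization

Let $\mathcal X$ be a finite set of requests. The data consist of a probability vector $(\mu_v)_{v\in\mathcal X}$ and, for each $v$, a distribution $P_v$ given as a weighted list of rankings. For a training sample, $\mu_v$ is the frequency of $v$ and $P_v$ is the empirical distribution of the rankings observed there. Unlabeled requests are allowed: they have $\mu_v=0$ and an arbitrary $P_v$. Each pair of requests carries a similarity weight $w_{uv}\ge0$, which includes the regularization parameter. All numbers are rational.

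A *rule* $s$ assigns a ranking $s_v$ to every request. With $L_v=L_{P_v}$, set
$$
\widehat{\mathcal R}(s)=\sum_v\mu_vL_v(s_v),\qquad \Omega(s)=\sum_{\{u,v\}}w_{uv}\,d_\tau(s_u,s_v).
$$
We call the minimization of $\widehat{\mathcal R}+\Omega$ *fused ranking median regression*. For $U\subset\mathcal X$, the total weight of the pairs with exactly one end in $U$ is denoted by $w(\partial U)$.

### 2.3 Predictive Ranking and Graph Labeling

With a single request, the problem is Kemeny aggregation. It is NP-hard (Dwork et al., 2001), even for three rankings (Peters, 2026). Minimizing the left side of (1) over rankings, averaged over the data, gives a $2$-approximation (Dwork et al., 2001), and Kenyon-Mathieu and Schudy (2007) found an approximation scheme. Later work on predicting rankings uses embeddings (Korba et al., 2018) or decompositions by item or by pair (Fotakis et al., 2022). It does not address the coupled problem.

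For a general graph, the problem is a case of *metric labeling* (Kleinberg and Tardos, 2002). General algorithms enumerate the $n!$ labels, and arbitrary label metrics admit no constant factor unless $\mathrm P=\mathrm{NP}$ (Chuzhoy and Naor, 2007). One can instead treat the $N$ observed rankings as the terminals of a $0$-extension problem, which gives a factor $O(\log N/\log\log N)$ (Fakcharoenphol et al., 2003). We know of no earlier constant factor for all graphs and all $n$.

## 3. Fused Ranking Median Regression

We begin with a relaxation in which every item has a random position. A family $Q=(Q_1,\dots,Q_n)$ of probability distributions on $[n]$ has *load at most $\rho$* if $\sum_iQ_i(t)\le\rho$ for all $t$. Draw independent uniform variables $\xi_i,\xi_i'$ on $(0,1)$, and let $\mathrm{sort}(Q)$ rank the items by increasing value of $Q_i^{-1}(\xi_i)+\xi'_i$. The same variables are used for all families.

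**Lemma 1** (SIMULTANEOUS ROUNDING) *If $Q$ and $Q'$ have load at most $\rho$, then*
$$\mathbb E\,d_\tau\big(\mathrm{sort}(Q),\mathrm{sort}(Q')\big)\le\rho\sum_i\|Q_i-Q_i'\|.$$

Consider the linear program that minimizes, over families $Q^v$ of load at most $1$,
$$
\sum_v\mu_v\,\mathbb E_{\Sigma\sim P_v}\sum_i\|Q^v_i-\delta_{\Sigma(i)}\|+\sum_{\{u,v\}}w_{uv}\sum_i\|Q^u_i-Q^v_i\|. \tag{2}
$$

**Theorem 2** (FACTOR TWO) *If $(Q^v)$ minimizes (2), the rule $\widehat s_v=\mathrm{sort}(Q^v)$ satisfies*
$$\mathbb E\big[\widehat{\mathcal R}(\widehat s)+\Omega(\widehat s)\big]\le2\min_s\big\{\widehat{\mathcal R}(s)+\Omega(s)\big\}.$$

Quantile rounding is standard for labels on a line (Chekuri et al., 2005). Fotakis et al. (2021) use the same transportation cost between doubly stochastic matrices, with independent thresholds, for a multistage covering problem.

**Remark 3** (THREE ITEMS) *The factor $2$ cannot be replaced by $1+\varepsilon$ for every $\varepsilon$ unless $\mathrm P=\mathrm{NP}$. Indeed, $(\mathfrak S_3,d_\tau)$ is a hexagon. Take a three-terminal cut instance of total edge weight at most $1/3$. Give each terminal mass $1/3$ and, as its only observation, its own even permutation. Resetting a terminal to its observation does not increase the objective. Rotating all odd permutations one step, in a common random direction, does not increase it in expectation. The objective is then twice the weight of a three-terminal cut, whose minimization is APX-hard (Dahlhaus et al., 1994).*

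**Nearly exact fit.** Our main result confines all but an arbitrarily small part of the loss to the penalty.

**Theorem 4** (APPROXIMATION SCHEME) *There is an absolute constant $c\ge1$ such that the following holds for $\varepsilon\in(0,1/2]$, with $C_\varepsilon=c\,\varepsilon^{-108}$. A randomized algorithm, whose expected running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length, returns a rule $\widehat s$ with*
$$
\mathbb E\big[\widehat{\mathcal R}(\widehat s)+\Omega(\widehat s)\big]\le\min_s\big\{(1+\varepsilon)\widehat{\mathcal R}(s)+C_\varepsilon\Omega(s)\big\}. \tag{3}
$$

For one request, this is an approximation scheme for Kemeny aggregation. We have not optimized the exponent. The next result shows that some positive exponent is needed, even if the relative error $\varepsilon\widehat{\mathcal R}(s)$ is relaxed to $\varepsilon n^2$.

**Theorem 5** (A POLYNOMIAL FACTOR IS NECESSARY) *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subset\mathrm{BPP}$. There is $c'>0$ such that, for every sufficiently small $\varepsilon$ and some fixed $n=n(\varepsilon)$, no algorithm running in expected polynomial time guarantees*
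$$
\mathbb E\big[\widehat{\mathcal R}(\widehat s)+\Omega(\widehat s)\big]\le\min_s\big\{\widehat{\mathcal R}(s)+\varepsilon n^2+\varepsilon^{-c'}\Omega(s)\big\}. \tag{4}
$$

**Statistical guarantee.** Let the requests be the $K$ nodes of a connected graph, and let $\mathrm{TV}(s)$ be the sum of $d_\tau(s_u,s_v)$ over its edges. Suppose that one ranking $\Sigma_v$ is observed at each node. The observations are independent, with arbitrary unknown laws $P^*_v$. Thus $\mu_v=1/K$, $P_v=\delta_{\Sigma_v}$, and the true risk is $\mathcal R(s)=K^{-1}\sum_vL_{P^*_v}(s_v)$.

**Corollary 6** (ORACLE INEQUALITY) *Let $\varepsilon\le1/2$, $K\ge\lceil\varepsilon^{-2}\rceil$ and $\beta\ge16\lceil\varepsilon^{-2}\rceil/K$. With weight $\beta$ on every edge, the rule of Theorem 4 satisfies*
$$
\mathbb E\Big[\mathcal R(\widehat s)+\frac\beta2\mathrm{TV}(\widehat s)\Big]\le\min_s\big\{(1+8\varepsilon)\mathcal R(s)+3C_\varepsilon\beta\,\mathrm{TV}(s)\big\}.
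$$

No transitivity, margin or smoothness of $v\mapsto P_v^*$ is required. A bound on the risk alone could also be obtained by computing a consensus on blocks of nodes. Corollary 6 controls the variation of the output over the whole graph as well.

**Remark 7** (CONSTRAINED FORM) *Suppose that some rule has empirical risk at most $r>0$ and variation at most $t>0$. Apply Theorem 4 after multiplying the weights by $\varepsilon r/(C_\varepsilon t)$. The output has expected empirical risk at most $(1+2\varepsilon)r$ and expected variation at most $2C_\varepsilon t/\varepsilon$.*

## 4. Windowed Consensus for Fused Ranking Median Regression

The algorithm starts from a heavily regularized rule $\pi$ and corrects it by moving items. The effect of a single move on the risk is known. Moves interact appreciably only in intervals of positions where many of them occur. Minimum cuts locate the intervals where this matters, consistently across the graph. Inside them, a small sample of the moves predicts the interactions. A linear program then chooses the samples and the moves for all requests at once.

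Several ingredients are borrowed. Isolating the costly intervals of a reference ranking is the strategy of Kenyon-Mathieu and Schudy (2007). Linearizing a dense quadratic objective by enumerating a sample is due to Arora et al. (1999), the random dissection follows Arora (1998), and the correlated sampling is that of Kleinberg and Tardos (2002). The difficulty here is to keep all these choices stable from one request to another without losing a factor that grows with $n$.

Throughout, $\varepsilon\le1/4$ is a power of $1/2$, and
$$\kappa=\varepsilon^2,\qquad\theta=\kappa^9 .$$
The index $v$ is dropped when only one request is involved.

### 4.1 Moves and their Interactions

Let $H$ be the least power of two with $H\ge n$, and draw $\omega$ uniformly from $\{0,\dots,H-1\}$. The *dyadic intervals* are the integer interval $(-\omega,\,2H/\kappa-\omega]$, called the root, and all intervals obtained from it by repeated halving. The number of integers in $I$ is denoted by $|I|$. One dyadic interval of size $2H$ contains $[n]$. For $t,t'\in[n]$ and $b>0$,
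$$
\mathbb P\{t,t'\text{ lie in different dyadic intervals of some common size}\ge b\}\le|t-t'|/b. \tag{5}
$$

At request $v$, the *home* of item $i$ is $h_i=\pi_v(i)$. A *placement* is a vector $x\in[n]^n$. If $x_i\ne h_i$, item $i$ makes a *move* with endpoints $h_i$ and $x_i$. The *span* of the move is the smallest dyadic interval containing both endpoints, and its *size* $\lambda_i(x_i)$ is the size of its span. Set $\lambda_i(h_i)=0$ and $D_v(x)=\sum_i\lambda_i(x_i)$.

Sorting a placement, with ties broken at random, has expected loss
$$L_v(x)=\sum_{i<j}\ell_{ij}(x_i,x_j),\qquad \ell_{ij}(t,t')=\tfrac12-\big(p_{i,j}-\tfrac12\big)\,\mathrm{sgn}(t'-t).$$
Expanding around the homes gives
$$
L_v(x)=L_v(\pi_v)+\sum_if_i(x_i)+\sum_{i<j}g_{ij}(x_i,x_j), \tag{6}
$$
where
$$
f_i(t)=\sum_{j\ne i}\big[\ell_{ij}(t,h_j)-\ell_{ij}(h_i,h_j)\big],\qquad
g_{ij}(t,t')=\ell_{ij}(t,t')-\ell_{ij}(t,h_j)-\ell_{ij}(h_i,t')+\ell_{ij}(h_i,h_j).
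$$
We have $g_{ij}(t,t')=g_{ji}(t',t)$ and $|g_{ij}|\le2$. The four terms cancel in pairs if the segment between $h_j$ and $t'$ contains neither $h_i$ nor $t$. Hence
$$
g_{ij}(t,t')\ne0\ \Longrightarrow\ \text{both items move, and each span contains an endpoint of the other move.} \tag{7}
$$

**Lemma 8** (SPARSE SPANS) *Let $x$ be a random placement and $\mathcal I$ a fixed family of dyadic intervals. Suppose that, for each item $i$ and each $I\in\mathcal I$, the expected number of other items whose move has span $I$, given $x_i$, is at most $\kappa^2|I|$. Then the sum of $|g_{ij}(x_i,x_j)|$ over the pairs with at least one span in $\mathcal I$ has expectation at most $8\kappa\,\mathbb ED_v(x)$.*

### 4.2 Choosing Windows by Minimum Cuts

Let $L_v[I]$ be the part of $L_v(\pi_v)$ due to the pairs with both homes in $I$. For each dyadic interval with $|I|\ge2$, compute by a minimum cut a set $U_I\subset\mathcal X$ minimizing
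$$
\sum_{v\in U}\mu_v\big(\kappa^4|I|^2-L_v[I]\big)+\theta^{-4}|I|^2\,w(\partial U). \tag{8}
$$
We say that $I$ is *marked* at $v$ if $v\in U_I$. The maximal marked intervals are the *windows* of $v$. They are disjoint and form a set $\mathcal W_v$. The items with home in a window are its *residents*. A dyadic interval contained in no window is *outer*.

**Lemma 9** *We have*
$$
\sum_I|I|^2\mu(U_I)\le4\kappa^{-8}\widehat{\mathcal R}(\pi),\qquad\sum_I|I|^2w(\partial U_I)\le2\kappa^{-4}\theta^4\widehat{\mathcal R}(\pi). \tag{9}
$$
*Moreover, for every $I$ and every $V\subset\mathcal X$,*
$$
\sum_{v\in V\setminus U_I}\mu_vL_v[I]\le|I|^2\big(\kappa^4\mu(V)+\theta^{-4}w(\partial V)\big). \tag{10}
$$

### 4.3 The Linear Program and its Rounding

**Sketches.** The *cells* of a window $B$ are its dyadic subintervals of size $\max(1,\theta|B|)$. Draw independent uniform variables $\zeta_1,\dots,\zeta_n$ on $(0,1)$, common to all requests. A resident $j$ of $B$ is a *witness* if $\zeta_j\le\rho_B:=\min(1,\theta^{-2}/|B|)$. A *sketch* of $B$ is a set $a$ of pairs $(j,c)$, where $j$ is a witness, $c$ is the left end of a cell, and no witness occurs twice. For a resident $i$, the sketch predicts the interaction
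$$\phi_a(i,t)=\rho_B^{-1}\sum_{(j,c)\in a,\ j\ne i}g_{ij}(t,c).$$
The actual interaction with a family $M=(M_j)$ of measures on $B$, indexed by the residents, is
$$G_M(i,t)=\sum_{j\ne i}\sum_{t'}g_{ij}(t,t')M_j(t').$$

**Variables and constraints.** Each request has a probability distribution $Q_i$ on $[n]$ for every item, and a probability distribution $y_B$ on sketches for every window. For each resident $i$ of $B$ and each sketch $a$, it also has a nonnegative measure $M_{i,a}$ on $B\cap[n]$, of mass $m_{i,a}$. Write $M_a=(M_{i,a})_i$. The constraints are as follows.

- (C1) $m_{i,a}\le y_B(a)$, and $\sum_aM_{i,a}$ is the restriction $Q_i|_B$.
- (C2) $\sum_iQ_i(t)\le2$ and $\sum_iM_{i,a}(t)\le2y_B(a)$ for all $t$.
- (C3) For every outer interval $I$, the moves with span $I$ have total $Q$-mass at most $\kappa^2|I|$.
- (C4) The moves of size at least $2\kappa|B|$ have total $M_a$-mass at most $\kappa|B|\,y_B(a)$.

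**Objective.** The cost of a request is
$$
\begin{aligned}
\Phi_v={}&L_v(\pi_v)+\sum_{i,t}Q_i(t)\big(f_i(t)+16\kappa\lambda_i(t)\big)\\
&+\frac12\sum_{B\in\mathcal W_v}\sum_a\sum_{i:\,h_i\in B}\Big[\sum_tM_{i,a}(t)\phi_a(i,t)+\max_{t\in B\cap[n]}\big|G_{M_a}(i,t)-y_B(a)\phi_a(i,t)\big|\Big].
\end{aligned}
$$
Let $Z_{B,i,a}=M_{i,a}-m_{i,a}\delta_{h_i}$ for residents of $B$, and $Z_{B,i,a}=0$ for other items. Variables indexed by a sketch that is unavailable at a request are zero there. The cost of a pair of requests is
$$
\begin{aligned}
\Psi_{uv}={}&\sum_i\|Q_i^u-Q_i^v\|+\sum_{B\in\mathcal W_u\triangle\mathcal W_v}|B|^2\\
&+\sum_{B\in\mathcal W_u\cap\mathcal W_v}\sum_a\Big[|B|^2|y^u_B(a)-y_B^v(a)|+\sum_i\|Z^u_{B,i,a}-Z^v_{B,i,a}\|+|B|{\sum_i}'|m^u_{i,a}-m^v_{i,a}|\Big],
\end{aligned}
$$
where the primed sum runs over the items that reside in $B$ at both requests. We minimize
$$
\sum_v\mu_v\Phi_v+16\sum_{\{u,v\}}w_{uv}\Psi_{uv} \tag{11}
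$$
subject to (C1)–(C4). The objective is convex and piecewise linear, so this is a linear program.

---

**THE WINDOWED CONSENSUS ALGORITHM**

1. (REFERENCE.) Compute $\pi$ by Theorem 2, with all similarity weights multiplied by $\varepsilon^{-109}$.
2. (WINDOWS.) Draw $\omega$ and minimize (8) for every $I$.
3. (RELAXATION.) Draw $\zeta$ and solve the program (11).
4. (SKETCHES.) Independently for each interval $B$ that is a window somewhere, draw an i.i.d. sequence $(a_k,\chi_k)$. Here $a_k$ is uniform among the sketches of $B$ available at some request, and $\chi_k$ is an independent uniform variable on $(0,1)$. Each request $v$ with $B\in\mathcal W_v$ selects the first $a_k$ such that $\chi_k\le y^v_B(a_k)$.
5. (POSITIONS.) If sketch $a$ is selected for $B$, set $\bar M_i=M_{i,a}/y_B(a)$ for each resident $i$, and
$$
\widetilde Q_i=Q_i|_{[n]\setminus B}+Q_i(B)\,\bar M_i+(1-|\bar M_i|)\,Q_i|_B. \tag{12}
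$$
For items in no window, set $\widetilde Q_i=Q_i$.

**Output.** The rule $\widehat s_v=\mathrm{sort}(\widetilde Q^v)$.

---

Formula (12) defines a probability distribution with mean $Q_i$ whose restriction outside $B$ does not depend on the sketch. A change of sketch in a small window therefore cannot send an item far away. Ordinary conditioning on the sketch would not have this property.

Theorem 4 follows from the next two results.

**Proposition 10** (ROUNDING) *From any feasible point of (11), steps 4–5 and the output step produce a rule for which the expectation of $\widehat{\mathcal R}+\Omega$ is at most the value of that point.*

**Proposition 11** (COMPARISON) *For all rules $\pi$ and $s$, the optimal value of (11), averaged over $\omega$ and $\zeta$, is at most*
$$
\widehat{\mathcal R}(s)+O(\varepsilon)\big(\widehat{\mathcal R}(s)+\widehat{\mathcal R}(\pi)\big)+O(\varepsilon^{-108})\big(\Omega(s)+\Omega(\pi)\big),
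$$
*with absolute implied constants.*

## 5. Conclusion and Perspectives

Total variation regularization of ranking rules can be approximated in polynomial time on every graph, with guarantees that do not deteriorate with the number of items. A relative error $\varepsilon$ on the fit costs a factor polynomial in $1/\varepsilon$ on the penalty, and this is necessary under the Unique Games Conjecture. The exponents in Theorems 4 and 5 do not match. Moreover, while the program (2) has moderate size, the scheme of section 4 is of theoretical interest only. The optimal exponent, the optimal constant in Theorem 2 and the case of incomplete rankings remain open.

## Appendix

### Proof of Lemma 1

Let $z_i=Q_i^{-1}(\xi_i)+\xi_i'$, define $z_i'$ likewise from $Q'$, and let $J_i$ be the segment between $z_i$ and $z_i'$. Suppose that the two rankings disagree on $\{i,j\}$. Displacing $i$ first and then $j$ shows that $z_j\in J_i$ or $z_i'\in J_j$. The opposite order shows that $z_i\in J_j$ or $z_j'\in J_i$. The number of disagreements is therefore at most
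$$\frac12\sum_i\sum_{j\ne i}\big(\mathbb I\{z_j\in J_i\}+\mathbb I\{z_j'\in J_i\}\big).$$
For $j\ne i$, the variables $z_j$ and $z_j'$ are independent of $J_i$. The densities of the $z_j$ sum to at most $\rho$, and so do those of the $z'_j$. The expected length of $J_i$ is $\|Q_i-Q_i'\|$, and the bound follows. ∎

### Proof of Theorem 2

For a ranking $\sigma$, the family $(\delta_{\sigma(i)})_i$ has load $1$, and sorting it returns $\sigma$. Lemma 1, applied term by term, bounds the expected objective of $\widehat s$ by the minimum of (2). By (1), the value of (2) at $Q^v_i=\delta_{s_v(i)}$ is at most $2(\widehat{\mathcal R}(s)+\Omega(s))$. ∎

### Proof of Lemma 8

We count the pairs with $g_{ij}(x_i,x_j)\neq0$. First consider those in which one size is at most $\kappa$ times the other, and charge each to the larger move, of size $\lambda$. By (7), the home of the other item lies in one of the two dyadic intervals of size $\kappa\lambda$ that contain an endpoint of the larger move. This leaves at most $2\kappa\lambda$ items, and none if $\kappa\lambda<2$.

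In any remaining pair, let $j$ have its span in $\mathcal I$, and charge the pair to the move of $i$, of size $\lambda$. The span of $j$ contains an endpoint of that move and has size less than $\lambda/\kappa$. The sizes of all such dyadic intervals sum to at most $2\lambda/\kappa$. Given $x_i$, the expected number of such items $j$ is thus at most $2\kappa\lambda$. Since $|g_{ij}|\le2$, the lemma follows. ∎

### Proof of Lemma 9

Comparing $U_I$ with the empty set in (8) gives
$$
|I|^2\Big(\frac{\kappa^4}2\mu(U_I)+\theta^{-4}w(\partial U_I)\Big)\le\sum_v\mu_v\Big(L_v[I]-\frac{\kappa^4}2|I|^2\Big)_+ .
$$
Fix $v$. The maximal intervals with a positive summand are disjoint, so their squared sizes sum to at most $2\kappa^{-4}L_v(\pi_v)$. Including all their dyadic subintervals at most doubles this sum. Since $L_v[I]\le|I|^2/2$, the sum over $I$ of the right side is at most $2\kappa^{-4}\widehat{\mathcal R}(\pi)$, which proves (9).

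For (10), compare $U_I$ with $U_I\cup V$ and use $w(\partial(U_I\cup V))\le w(\partial U_I)+w(\partial V)$. ∎

### Proof of Proposition 10

The sketches selected at one request are independent, with laws $y_B$. At two requests sharing a window, they differ with probability at most $\sum_a|y_B^u(a)-y^v_B(a)|$. Indeed, this sum bounds the probability that the first draw accepted by either request is rejected by the other.

**The risk.** Fix $v$ and let $x_i=\widetilde Q_i^{-1}(\xi_i)$. Given the sketches, the $x_i$ are independent. By (C1) and (12), $x_i$ has law $Q_i$, so the linear terms of (6) have the expectation written in $\Phi_v$.

A resident's move with an outer span ends outside its window. The probability of a move with an outer span therefore never depends on the sketches. By (C3) and Lemma 8, the pairs with an outer span contribute at most $8\kappa\,\mathbb ED_v(x)$.

By (7), any other contributing pair has both spans inside a single window $B$. For a family $M$ of measures on $B$, put $\mathcal G(M)=\frac12\sum_{i,t}M_i(t)G_M(i,t)$. Given the sketch, these pairs contribute $\mathcal G(\widetilde M)$, where $\widetilde M_i=\widetilde Q_i|_B$. Since $|\bar M_i|\le1$, the expectation of $\mathcal G(\bar M)$ is at most the term of $\Phi_v$ indexed by $B$. By symmetry of $g$,
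$$
\mathcal G(\widetilde M)-\mathcal G(\bar M)=\frac12\sum_{i,t}\big(\widetilde M_i(t)-\bar M_i(t)\big)\,G_{\widetilde M+\bar M}(i,t).
$$
We bound the last factor. By (7), the moves of size at most $\kappa|B|$ that contribute to it belong to at most $2\kappa|B|$ items, so they have mass at most $4\kappa|B|$. Since $\widetilde M_j\le Q_j|_B+\bar M_j$, constraints (C1) and (C4) bound the mass of the larger moves by $3\kappa|B|$. Hence $|G_{\widetilde M+\bar M}|\le14\kappa|B|$.

Next, (12) gives $|\widetilde M_i-\bar M_i|\le(1-Q_i(B))+(1-|\bar M_i|)$, which has mean $2(1-Q_i(B))$. A move that leaves $B$ has size at least $2|B|$. The expected differences $\mathcal G(\widetilde M)-\mathcal G(\bar M)$ therefore sum over the windows to at most $7\kappa\,\mathbb ED_v(x)$. As $8+7\le16$, we obtain $\mathbb EL_v(\widehat s_v)\le\Phi_v$.

**The penalty.** By (C2), every family $\widetilde Q^v$ has load at most $4$. In view of Lemma 1, applied given the sketches, it suffices to prove that
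$$\mathbb E\sum_i\|\widetilde Q^u_i-\widetilde Q^v_i\|\le4\Psi_{uv}. \tag{13}$$
For a window $B$ with sketch $a$, let $\Delta_{i,a}=\widetilde Q_i-Q_i$ for residents and $\Delta_{i,a}=0$ for other items. This is a difference of two subprobability measures of equal mass on $B$, so $\sum_i\|\Delta_{i,a}\|\le|B|^2$. We separate the terms $Q_i^u-Q_i^v$ and the contributions of the windows by the triangle inequality. A window present at only one request contributes at most $|B|^2$.

Consider a common window, and let $\Gamma_{i,a}=y_B(a)\Delta_{i,a}$. If the selected sketches differ, its contribution is at most $2|B|^2$. Both equal $a$ with probability at most $\min(y_B^u(a),y_B^v(a))$. Also,
$$y\|\Delta-\Delta'\|\le\|y\Delta-y'\Delta'\|+(y'-y)\|\Delta'\|\qquad\text{for }0\le y\le y'.$$
The expected contribution is thus at most
$$3|B|^2\sum_a|y_B^u(a)-y_B^v(a)|+\sum_{i,a}\|\Gamma^u_{i,a}-\Gamma^v_{i,a}\|.$$
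For a resident, (12) and (C1) give
$$\Gamma_{i,a}=Q_i(B)M_{i,a}-m_{i,a}Q_i|_B=\sum_b\big(m_{i,b}Z_{B,i,a}-m_{i,a}Z_{B,i,b}\big).$$
We have $\sum_am_{i,a}\le1$ and $\sum_a\|Z_{B,i,a}\|\le|B|$. For a common resident, it follows that
$$\sum_a\|\Gamma^u_{i,a}-\Gamma^v_{i,a}\|\le2\sum_a\|Z^u_{B,i,a}-Z^v_{B,i,a}\|+2|B|\sum_a|m^u_{i,a}-m^v_{i,a}|.$$
If $i$ resides in $B$ at only one request, then $\Gamma$ and $Z$ vanish at the other, and the first term on the right suffices. This proves (13). ∎

### Proof of Proposition 11

We turn $s$ into a random feasible point and bound its expected value. Put
$$A=\widehat{\mathcal R}(s)+\widehat{\mathcal R}(\pi),\qquad T=\Omega(s)+\Omega(\pi),$$
$$r^v_i=|s_v(i)-\pi_v(i)|,\qquad e^{uv}_i=|s_u(i)-s_v(i)|+|\pi_u(i)-\pi_v(i)|.$$
By (1), $\sum_v\mu_v\sum_ir_i^v\le2A$ and $\sum w_{uv}\sum_ie_i^{uv}\le2T$. Draw independent uniform thresholds $\alpha\in[1,2]$ and $\alpha'\in[1/2,1]$, common to all requests. To *cancel* a move is to send the item home. Every placement below is obtained from $s_v$ by cancellations, so it puts at most two items at any position.

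The *signature* of an item in a placement is empty if the item stays home. If it makes a move of size $\lambda$, the signature is the ordered pair of dyadic intervals of size $\max(1,\theta\lambda)$ containing its home and its position. The signature determines the span. For placements $x=(x^v)_v$, define
$$\Xi_{uv}(x)=\sum_i\big(\lambda^u_i(x_i^u)+\lambda^v_i(x^v_i)\big)\,\mathbb I\{\text{the signatures of }i\text{ at }u\text{ and }v\text{ differ}\}.$$

**Step 1: cancelling moves with oversized spans.** Obtain $x^v$ from $s_v$ by cancelling each move whose size $\lambda$ satisfies $r_i^v<\alpha\varepsilon\lambda$. Then
$$\kappa\sum_v\mu_vD_v(x^v)\le2\varepsilon A. \tag{14}$$
The endpoints of a cancelled move lie in different dyadic intervals of size $\lambda/2>r_i^v/(4\varepsilon)$. By (5), this has probability at most $4\varepsilon$. A cancellation changes at most $2(r_i^v+1)\le4r_i^v$ pairwise losses, each by at most $1$. Hence
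$$\mathbb E\sum_v\mu_vL_v(x^v)\le\widehat{\mathcal R}(s)+32\varepsilon A. \tag{15}$$

We next bound $\Xi_{uv}(x)$. Suppose that $i$ moves in $x^u$, with size $\lambda$, so that $r_i^u\le\lambda\le r_i^u/\varepsilon$. Its signature at $v$ can differ in two ways.

- The two homes, or the positions $s_u(i)$ and $s_v(i)$, lie in different dyadic intervals of size $\max(1,\theta\lambda)$. By (5), this has probability at most $e_i^{uv}/(\theta r_i^u)$.
- Otherwise, the moves of $i$ in $s_u$ and $s_v$ have the same signature, and only the second is cancelled. This requires $r_i^v<\alpha\varepsilon\lambda\le r_i^u$, which has probability at most $e_i^{uv}/(\varepsilon\lambda)$ given $\omega$.

Multiplying by $\lambda$, summing, and exchanging the roles of $u$ and $v$, we get
$$\mathbb E\sum w_{uv}\Xi_{uv}(x)\lesssim T/(\varepsilon\theta). \tag{16}$$

**Step 2: cancelling moves in crowded unmarked intervals.** Let $N_v(I)$ count the moves of $x^v$ with span inside $I$ and size at least $\kappa|I|$. Call $I$ *crowded* at $v$ if $N_v(I)>\alpha'\kappa^2|I|$, and let $V_I$ be the set of such requests. A move of size $\lambda$ is counted in intervals of total size at most $2\lambda/\kappa$. Therefore
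$$\sum_I|I|N_v(I)\le\frac2\kappa D_v(x^v),\qquad\sum_I|I|\,|N_u(I)-N_v(I)|\le\frac2\kappa\,\Xi_{uv}(x).$$
Over the choice of $\alpha'$, the interval $I$ is crowded at exactly one of $u,v$ with probability at most $2|N_u(I)-N_v(I)|/(\kappa^2|I|)$. Using (14), (16) and $\kappa^{-3}\varepsilon^{-1}\le\theta^{-1}$, we find
$$\kappa^4\sum_I|I|^2\mu(V_I)\le8\varepsilon A,\qquad\mathbb E\sum_I|I|^2w(\partial V_I)\lesssim\theta^{-2}T. \tag{17}$$

Among the maximal crowded intervals at $v$, take those that are unmarked. Cancel all moves with span inside them, and call the result $\bar x^v$.

Consider the terms of (6) that disappear. For one such interval $I$, the terms involving only its cancelled moves sum to the effect of making just those moves from $\pi_v$. This affects only pairs with both homes in $I$, so the sum is at least $-L_v[I]$. By (7), every other nonzero term that disappears involves a span strictly containing a maximal crowded interval, and such a span is not crowded. Lemma 8, applied to the fixed placement $x^v$ and its uncrowded intervals, yields
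$$L_v(\bar x^v)\le L_v(x^v)+\sum_{I:\ v\in V_I\setminus U_I}L_v[I]+8\kappa D_v(x^v).$$
Combining this with (10), (14), (15) and (17) gives
$$\mathbb E\sum_v\mu_vL_v(\bar x^v)\le\widehat{\mathcal R}(s)+O(\varepsilon A+\theta^{-6}T). \tag{18}$$

Call $I$ *discordant* for $\{u,v\}$ if it is marked at exactly one of them, or crowded at exactly one. Let $S_{uv}$ be the sum of $|I|^2$ over the discordant intervals. If an item has equal signatures in $x$ but not in $\bar x$, its span lies in a discordant interval $I$. There are at most $|I|$ such items for each $I$, and each adds at most $|I|$ to $\Xi_{uv}$. Likewise, a window present at only one of the two requests lies in a discordant interval. Hence
$$\Xi_{uv}(\bar x)\le\Xi_{uv}(x)+S_{uv},\qquad\sum_{B\in\mathcal W_u\triangle\mathcal W_v}|B|^2\le2S_{uv}. \tag{19}$$
The placements $\bar x^v$ and the windows do not depend on $\zeta$.

**Step 3: a feasible point.** At request $v$, set $Q_i=\delta_{\bar x_i}$. For a window $B$, let $J$ be the set of residents that move to a cell of $B$ other than their home cell, and let $c_j$ be the left end of the cell reached. Put all the mass of $y_B$ on
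$$a^*=\{(j,c_j):j\in J\text{ is a witness}\},$$
and set $M_{i,a^*}=Q_i|_B$. Constraints (C1) and (C2) hold.

In $\bar x^v$, an outer interval $I$ contains at most $\kappa^2|I|$ moves of size at least $\kappa|I|$. This is clear if $I$ is not crowded. If it is crowded, the maximal crowded interval containing it is unmarked, and all its moves were cancelled. This proves (C3). The parent of a window $B$ is outer, so $B$ contains at most $2\kappa^2|B|\le\kappa|B|$ moves of size at least $2\kappa|B|$. If $B$ is the root there are no such moves, since $2\kappa|B|=4H$. This proves (C4).

**Step 4: the cost of a request.** By (6) and Lemma 8, applied to the outer intervals,
$$\Phi_v\le L_v(\bar x^v)+24\kappa D_v(\bar x^v)+\sum_{B\in\mathcal W_v}\sum_{i:\,h_i\in B}\max_t|G_{M_{a^*}}(i,t)-\phi_{a^*}(i,t)|.$$
We claim that each maximum has expectation $O(\theta|B|)$ over $\zeta$. Put $\bar\phi(i,t)=\sum_{j\in J\setminus\{i\}}g_{ij}(t,c_j)$. If the cells are singletons, then $G_{M_{a^*}}=\bar\phi$. Otherwise, an item $j$ can contribute differently to the two only if $\bar x_j$ lies in the cell of $t$ or of $h_i$. Thus $|G_{M_{a^*}}-\bar\phi|\lesssim\theta|B|$.

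If $\rho_B=1$, then $\phi_{a^*}=\bar\phi$. Otherwise,
$$\phi_{a^*}(i,t)-\bar\phi(i,t)=\sum_{j\in J\setminus\{i\}}Y_j\,g_{ij}(t,c_j),\qquad Y_j=\rho_B^{-1}\mathbb I\{\zeta_j\le\rho_B\}-1 .$$
The $Y_j$ are independent and centered, with total variance at most $|B|/\rho_B=\theta^2|B|^2$. By the definition of $g_{ij}$, this expression is a signed sum of four terms of the form $\sum_jY_j(p_{i,j}-\frac12)\,\mathrm{sgn}(b_j-t')$. Here $t'\in\{t,h_i\}$, and $(b_j)$ is either $(c_j)$ or $(h_j)$. When the items are ordered by $b_j$, each term is a suffix sum minus a prefix sum. Doob's $L^2$ inequality bounds its expected maximum over $t'$ by $O(\theta|B|)$, which proves the claim.

By (9), $\theta\sum_v\mu_v\sum_{B\in\mathcal W_v}|B|^2\le4\kappa A$. Together with (14) and (18), this gives
$$\mathbb E\sum_v\mu_v\Phi_v\le\widehat{\mathcal R}(s)+O(\varepsilon A+\theta^{-6}T). \tag{20}$$

**Step 5: the cost of a pair of requests.** We first bound the terms of $\Psi_{uv}$ that involve $Q$, and those of the common windows in which the two sketches $a^*$ agree.

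An item with equal signatures either stays home at both requests or follows $s$ at both, with the same span. It contributes at most $e_i^{uv}$ to the $Q$-term, at most $e_i^{uv}$ to all the $Z$-terms together, and nothing to the $m$-terms.

Now take an item with different signatures, and let $\lambda^u,\lambda^v$ be the sizes of its moves. It contributes at most $e_i^{uv}+\lambda^u+\lambda^v$ to the $Q$-term and at most $\lambda^u+\lambda^v$ to the $Z$-terms. It occurs in the $m$-term of at most one window $B$. That term is nonzero only if the item leaves $B$ at one request, in which case $|B|\le\lambda^u+\lambda^v$.

It remains to treat a common window whose two sketches differ. It contributes at most $6|B|^2$. Some witness $j$ then has an entry in one sketch, say at $u$, that is absent from the other. This item changes cell within $B$ at $u$, so $\theta|B|\le\lambda^u\le|B|$. Its signatures must differ, since equal signatures would give the same home cell and the same destination cell. Any given item with these properties is a witness with probability $\rho_B$, and
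$$6|B|^2\rho_B\le6\theta^{-2}|B|\le6\theta^{-3}\lambda^u .$$
Adding all contributions and using (19), we obtain
$$\mathbb E_\zeta\Psi_{uv}\lesssim\sum_ie_i^{uv}+\theta^{-3}\big(\Xi_{uv}(x)+S_{uv}\big).$$
By (9), (16) and (17),
$$\mathbb E\sum w_{uv}\Psi_{uv}\lesssim\theta^{-5}T+\kappa^{-4}\theta A\le\theta^{-5}T+\varepsilon A.$$
Since $\theta^{-6}=\varepsilon^{-108}$, this bound and (20) prove the proposition. ∎

### Proof of Theorem 4

By Theorem 2, the reference rule satisfies, for every $s$,
$$\mathbb E\big[\varepsilon\widehat{\mathcal R}(\pi)+\varepsilon^{-108}\Omega(\pi)\big]\le2\big(\varepsilon\widehat{\mathcal R}(s)+\varepsilon^{-108}\Omega(s)\big).$$
Propositions 10 and 11 then bound the expected objective by $(1+O(\varepsilon))\widehat{\mathcal R}(s)+O(\varepsilon^{-108})\Omega(s)$. Running the algorithm with a power of $1/2$ that is smaller than the requested accuracy by a suitable constant factor gives (3).

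There are $O(n/\kappa)$ dyadic intervals. A window with $W$ witnesses has at most $(1+1/\theta)^W$ sketches, and $W$ is binomial with mean at most $\theta^{-2}$. For fixed $k$, the $k$-th moment of the number of sketches is thus at most $\exp(\theta^{-2}(1+1/\theta)^k)$. Every step takes expected time polynomial in the input length, in $1/\varepsilon$ and in the total number of sketches. The stated running time follows. ∎

### Proof of Theorem 5

We use the following result of Khot et al. (2007), which relies on Mossel et al. (2010). Under the Unique Games Conjecture, for every sufficiently small constant $\delta>0$, it is NP-hard to distinguish between two cases for a graph whose edge weights $\gamma_e$ sum to $1$:

- *yes:* some bipartition leaves weight at most $\delta$ uncut;
- *no:* every bipartition leaves weight at least $\sqrt\delta/2$ uncut.

The use of cosets of a code as label sets comes from Khot and Naor (2006) and Karloff et al. (2009). For general label metrics, hardness under this conjecture was studied by Manokaran et al. (2008).

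Let $k$ be a large constant, $m=8k$ and $\delta=k^{-3}$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^m$ with basis $c_1,\dots,c_k$ and minimum distance greater than $2k$. In this proof, $|\cdot|$ denotes Hamming weight.

**Step 1: cosets as sets of medians.** We construct integers $n,q,N_0$ bounded by a polynomial in $k$. For each coset $A$ of $\mathcal C$, we construct a list of $N_0$ rankings of $[n]$, with empirical distribution $P_A$. They have two properties.

(a) Each $F\in A$ has an associated median $\sigma_F$ of $P_A$, and $d_\tau(\sigma_F,\sigma_{F'})\le q^2(|F-F'|+k^{-3})$ for all $F,F'\in\mathbb F_2^m$.

(b) A random map $\mathrm{dec}:\mathfrak S_n\to\mathbb F_2^m$ always sends the medians of each $P_A$ into $A$, and satisfies $q^2\,\mathbb E|\mathrm{dec}(\sigma)-\mathrm{dec}(\sigma')|\le d_\tau(\sigma,\sigma')$.

Membership in $A$ is a system of parity equations. Adding variables for the partial sums turns it into a CNF formula of size $O(m^2)$, with distinct variables in each clause. Only the signs of some literals depend on $A$. List the $m$ original variables first.

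We encode the formula by a weighted digraph, in the manner of Conitzer (2006). Create two items $z^+,z^-$ for each variable and one item $t$ for each clause. A positive literal $z$ of $t$ gives unit arcs $z^+\to t\to z^-$, and a negative literal gives $z^-\to t\to z^+$. From both items of each variable to both items of the next, add an arc of weight one more than the number of unit arcs.

An order minimizing the weight of backward arcs respects all these heavy arcs. Read $z$ as true when $z^+$ precedes $z^-$. A clause item lies between the two items of at most one variable. A clause with $d$ literals therefore has at least $d-1$ backward arcs, with equality exactly when its item lies between the items of a true literal. Thus the optimal orders encode satisfying assignments, and every satisfying assignment occurs.

Now replace each item of an original variable by $q$ copies. Let $n_0$ be the number of other items, and take $q=3mk^3n_0$, so that $n=2mq+n_0\le3mq$. Multiply each arc weight by $q^2$ and divide it equally among the corresponding pairs of copies. The backward weight of an order is $q^2$ times the expected backward weight of the order induced on one uniformly chosen copy of each item. Hence an order is optimal if and only if all these induced orders are optimal.

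For each unit of weight on an arc $i\to j$, put two rankings in the list, following McGarvey (1953). The first has $i,j$ followed by the other items, and the second has the other items reversed followed by $i,j$. The medians of the list are exactly the optimal orders, and its length $N_0$ does not depend on $A$.

Let $\sigma_F$ be an optimal order encoding $F$, with the copies of each item consecutive and in a fixed order. Between $\sigma_F$ and $\sigma_{F'}$, pairs of copies account for $q^2|F-F'|$ disagreements, and other pairs for at most $n_0n\le q^2k^{-3}$. This proves (a). For (b), let dec choose one copy of each item at random and read the original variables.

**Step 2: the requests.** Give each vertex $z$ of the Max-Cut instance the volume $\mathrm{vol}(z)=\frac12\sum_{e\ni z}\gamma_e$. Fix a set $Y$ of vertices of positive total volume, and let $\nu$ be the normalized volume on $Y$. The requests are the pairs $(\mathbf z,b)\in Y^k\times\mathbb F_2^m$. Such a request has mass $\mu_{\mathbf z,b}=2^{-m}\prod_r\nu(z_r)$ and data $P_{b+\mathcal C}$. There are links of two kinds, whose weights add when they coincide.

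- For each request and each unit vector $\mathbf e_j$, link $(\mathbf z,b)$ to $(\mathbf z,b+\mathbf e_j)$ with weight $\mu_{\mathbf z,b}/m$.
- For each arbitrarily oriented edge $e=(z,z')$ inside $Y$, each $r\le k$ and each $b$, link $(\mathbf z,b)$ to $(\mathbf z',b+c_r)$. Here $\mathbf z,\mathbf z'$ are any tuples with $r$-th coordinates $z,z'$ that agree elsewhere. The weight is $\gamma_e\,2^{-m}\prod_{r'\ne r}\nu(z_{r'})/(\delta mk)$.

The links at a request $v$ have total weight at most $(2+2/(\delta m))\mu_v\le k^3\mu_v$. A *labeling* chooses $F(\mathbf z,b)\in b+\mathcal C$ for every request. Its *cost* is the weighted sum of the Hamming distances across the links.

In the yes case, let $\chi$ be the indicator of one side of a good bipartition, and put $F(\mathbf z,b)=b+\sum_r\chi(z_r)c_r$. The links of the first kind cost $1$ in total. A link of the second kind has distance $0$ if $e$ is cut and at most $m$ otherwise, so these links cost at most $1$ in total.

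Take as similarity weights the link weights multiplied by $\eta=1/(N_0k^3n^2)$. By (a), in the yes case some rule $s$ uses only medians and has $\Omega(s)\le3\eta q^2$.

Suppose that an algorithm achieves (4) with a factor $C\le k/64$ in place of $\varepsilon^{-c'}$, and with $\varepsilon\le\eta q^2/n^2$. In its output, replace every non-median by a median. At request $v$ this saves at least $\mu_v/N_0$ in risk and adds at most $\eta k^3\mu_vn^2=\mu_v/N_0$ to the penalty. The resulting rule has the same risk as $s$, so its expected penalty is at most $\eta q^2(1+3C)$. Apply a single draw of dec at all requests. By (b), we obtain a labeling of expected cost at most $1+3C\le k/16$. With probability at least $1/2$, its cost is at most $k/8$.

**Step 3: extracting a partial cut.** Let $f$ be a function of a uniform binary vector $b$. The chain rule and the independence of the coordinates bound its entropy, in bits, by
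$$\mathsf H(f)\le\sum_j\mathsf I(f;b_j\mid b_{-j})=\sum_j\mathbb P\{f(b)\ne f(b+\mathbf e_j)\}. \tag{21}$$
Take a labeling $F$ of cost at most $k/8$, and put $F^\circ(\mathbf z,b)=F(\mathbf z,b)+b\in\mathcal C$. For fixed $\mathbf z$, the vector $b=F+F^\circ$ has entropy $k$ given its coset. Hence $k\le \mathsf H(F\mid b+\mathcal C)+\mathsf H(F^\circ)$. Apply (21) to $F$ on each coset and to $F^\circ$ on the whole cube, and average over $\mathbf z\sim\nu^{\otimes k}$. This gives
$$k\le\sum_{r=1}^k\mathbb P\{F(\mathbf z,b)\ne F(\mathbf z,b+c_r)\}+\sum_{j=1}^m\mathbb P\{F^\circ(\mathbf z,b)\ne F^\circ(\mathbf z,b+\mathbf e_j)\}.$$
When $F^\circ$ changes along a link of the first kind, the labels are at distance at least $2k=m/4$. The second sum is therefore at most $k/2$, and the first is at least $k/2$.

Choose $r$ and $b$ uniformly, and the coordinates of $\mathbf z$ other than $z_r$ according to $\nu$. For $z\in Y$, set $z_r=z$, and let $\psi(z)\in\{-1,0,1\}$ be the sign of the lexicographic comparison of $F(\mathbf z,b)$ with $F(\mathbf z,b+c_r)$. Then $\mathbb E\,\nu(\psi\ne0)\ge1/2$.

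Call an edge $(z,z')$ inside $Y$ *defective* if $\psi(z)\ne-\psi(z')$. At least one of its two links indexed by $b$ and $b+c_r$ then has unequal labels. These labels lie in one coset, so their distance is at least $m/4$. The cost bound shows that the expected weight of the defective edges is at most $\delta k$.

Consequently, $\nu(\psi\ne0)\ge1/4$ with probability at least $1/3$, and the defective weight is at most $4\delta k$ with probability at least $3/4$. Some choice has both properties, and it can be found by enumeration in polynomial time.

**Step 4: iteration.** As in Trevisan (2012), start with all the vertices, assign those with $\psi\ne0$ according to their sign, and repeat on the rest. Step 2 is rerun as needed to make its failure probability small. After $O(\log(1/\delta))$ rounds, the remaining volume is at most $\delta$, and the remaining vertices are assigned arbitrarily.

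Edges between remaining vertices weigh at most $\delta$. Any other uncut edge was defective in the first round that assigned one of its ends. In the yes case, the uncut weight is therefore
$$O\big(\delta k\log(1/\delta)\big)=O(k^{-2}\log k),$$
which is less than $\sqrt\delta/2=k^{-3/2}/2$ for large $k$. This distinguishes the two cases in randomized polynomial time, contrary to our assumptions.

Finally, $\eta q^2/n^2\ge k^{-a}$ for an absolute constant $a$. For small $\varepsilon$, take $k=\lfloor\varepsilon^{-1/a}\rfloor$ and $c'=1/(2a)$. Then $\varepsilon\le\eta q^2/n^2$ and $\varepsilon^{-c'}\le k/64$, as Step 2 requires. ∎

### Proof of Corollary 6

Fix $s$ and let $b=\lceil\varepsilon^{-2}\rceil$. Following Padilla et al. (2018), list the nodes in the order of their first visits in a depth-first traversal of a spanning tree. A binary function changes along this list at most twice as often as it does across the edges of the graph. Split the list into consecutive blocks with sizes in $[b,2b)$.

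For a pair $i<j$, let $p^*_v$ be the probability that $\Sigma_v(i)<\Sigma_v(j)$, and put
$$Y_v=\mathbb I\{\Sigma_v(i)<\Sigma_v(j)\}-p_v^*,\qquad z_v=\mathbb I\{\widehat s_v(i)<\widehat s_v(j)\}-\mathbb I\{s_v(i)<s_v(j)\}.$$
Then
$$(\mathcal R-\widehat{\mathcal R})(\widehat s)-(\mathcal R-\widehat{\mathcal R})(s)=\frac1K\sum_{i<j}\sum_v2Y_vz_v .$$
On a block where $z_v$ is constant,
$$\sum2Y_vz_v\le\varepsilon\sum|z_v|+\frac{1}{\varepsilon b}\Big(\sum Y_v\Big)^2.$$
The last term has expectation at most $\varepsilon\sum p^*_v(1-p_v^*)$. Any other block contributes at most $4b$, and over all pairs there are at most $2(\mathrm{TV}(\widehat s)+\mathrm{TV}(s))$ such blocks.

At each node, $\sum_{i<j}p_v^*(1-p_v^*)\le L_{P^*_v}(s_v)$. By (1), we also have $\sum_{i<j}|z_v|\le L_{P^*_v}(\widehat s_v)+L_{P^*_v}(s_v)$. Since $\mathbb E\widehat{\mathcal R}(s)=\mathcal R(s)$ and $8b/K\le\beta/2$, it follows that
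$$(1-\varepsilon)\,\mathbb E\mathcal R(\widehat s)\le\mathbb E\widehat{\mathcal R}(\widehat s)+2\varepsilon\mathcal R(s)+\frac\beta2\big(\mathbb E\,\mathrm{TV}(\widehat s)+\mathrm{TV}(s)\big).$$
Applying (3) given the data, with $\Omega=\beta\,\mathrm{TV}$, we obtain
$$(1-\varepsilon)\,\mathbb E\mathcal R(\widehat s)+\frac\beta2\,\mathbb E\,\mathrm{TV}(\widehat s)\le(1+3\varepsilon)\mathcal R(s)+\Big(C_\varepsilon+\frac12\Big)\beta\,\mathrm{TV}(s).$$
Dividing by $1-\varepsilon\ge1/2$ completes the proof. ∎
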